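# A Short Proof of One-Step Non-Stationarity in Quasi-Hyperbolic Discounted MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A precommitted agent with Quasi-Hyperbolic (QH) preferences can act optimally with two deterministic decision rules, one for the first step and one for all later steps. This is the main structural result of Eshwar (2025). We prove it from the definitions, against all randomized history-dependent policies, by using a single inequality twice. The original argument passes through a representation theorem, which says that every policy has the same value function as a one-step non-stationary policy. We show that this is false as an equality of functions, already with two states. It is true for each fixed initial distribution, and we prove that version with one telescoping sum.

## I. Introduction

Reinforcement learning (RL) usually weights the reward at time $t$ by $\gamma^t$. Quasi-Hyperbolic (QH) discounting [1], [2] models a bias toward the present by shrinking every later reward by a further factor $\sigma$. The return becomes

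$$G=r_0+\sigma\sum_{t\ge1}\gamma^t r_t .$$

A plan that is best today may then look inferior tomorrow. Three responses are commonly distinguished [3], [4].

- **Naive agents** solve the problem afresh at each step.
- **Sophisticated agents** play an equilibrium against their later selves.
- **Precommitted agents** choose a plan at time zero and keep it.

We study the third. The main result of Eshwar [5] is that, in a finite Markov decision process (MDP), such an agent has a deterministic optimal policy of the *one-step non-stationary* form $(\mu^*,\pi^*,\pi^*,\dots)$, with both rules greedy for explicit action-value functions [5, Sec. IV-A, Thm. 3 and Remark 1]. The proof first replaces an arbitrary policy by a one-step non-stationary policy with the same value function [5, Thm. 1]. It then optimizes within that class by citing the theory of exponential discounting. As we show below, the first step fails.

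A correct proof can be assembled from the literature by solving the exponential problem and then optimizing the first action. The exponential problem is usually solved through the Bellman optimality equation and the contraction theorem [6, Sec. 6.2]. The shortest treatments we know start from the supremum over all policies, obtain a one-step relation for a greedy rule, iterate it over time and pass to the limit [7, Ch. II], [8, Ch. 1]. These are the closest predecessors of our proof. We make the exponential step and the QH step two instances of one inequality, and we remove the iteration by looking at the worst state. That last device appears in the error bound of Singh and Yee [9]. Our gain over these arguments is one of economy, since the ingredients are classical.

Two other lines of work are related. Feinberg and Shwartz [10] show that a sum of discounted criteria in a finite MDP has an optimal policy that is eventually stationary. The QH return is formally such a sum, with discount factors $0$ and $\gamma$. Separately, for a *fixed initial distribution*, every policy shares its discounted occupancy measure with a stationary policy [11, Ch. 3], [12]. Our representation result borrows that construction and verifies it with the telescoping sum behind the performance difference lemma [13]. None of these results is assumed in our proofs.

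**Contributions:**

1. We give a short, self-contained proof of the optimality theorem of [5]. It covers every initial state at once, every choice of greedy rules and every competing policy (Theorem 2).
2. We prove the one-step representation for each fixed initial distribution (Theorem 1).
3. We show that the representation can fail for all initial states simultaneously. Hence [5, Thm. 1] cannot be proved in the form asserted there (Theorem 3).

**Organization:** Section II fixes notation and proves the representation result. Section III proves the optimality theorem and needs only Section II-A. Section IV gives the counterexample, and Section V concludes.

## II. Setup and Preliminaries

### A. Setup

Let $\mathcal S$ and $\mathcal A$ be finite nonempty sets of states and actions, $\mathcal P$ a transition kernel, $r:\mathcal S\times\mathcal A\to\mathbb R$ a reward function, and $\sigma,\gamma\in[0,1)$. For $u:\mathcal S\to\mathbb R$, write

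$$(\mathcal Pu)(s,a)=\sum_{s'}\mathcal P(s'|s,a)\,u(s').$$

A *policy* $\nu=(\nu_0,\nu_1,\dots)$ draws $a_t$ from a distribution $\nu_t(\cdot\,|\,s_0,a_0,\dots,s_t)$. A *decision rule* assigns a distribution over actions to each state. For decision rules $\mu$ and $\pi$, put $\bar\pi=(\pi,\pi,\dots)$ and $(\mu,\bar\pi)=(\mu,\pi,\pi,\dots)$.

We let the present-bias parameter vary. For $\beta\in[0,1]$, define

$$V^{\beta,\gamma}_\nu(s)=\mathbb E_\nu\Big[r(s_0,a_0)+\beta\sum_{t\ge1}\gamma^t r(s_t,a_t)\,\Big|\,s_0=s\Big].$$

The choice $\beta=\sigma$ gives the QH value. The choice $\beta=1$ gives the exponential value, which we write as $V^\gamma_\nu$. The series converges absolutely, and every value is bounded in modulus by $\max|r|/(1-\gamma)$.

Let $\nu^{s,a}$ be the continuation of $\nu$ after the pair $(s,a)$, defined by $\nu^{s,a}_t(\cdot|h)=\nu_{t+1}(\cdot|s,a,h)$. Given $(s_0,a_0,s_1)=(s,a,s')$, the trajectory from time $1$ onward is generated by the policy $\nu^{s,a}$ started at $s'$. Conditioning on this triple gives

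$$V^{\beta,\gamma}_\nu(s)=\sum_a\nu_0(a|s)\Big[r(s,a)+\beta\gamma\,(\mathcal PV^\gamma_{\nu^{s,a}})(s,a)\Big].\tag{1}$$

For $\nu=(\mu,\bar\pi)$, every continuation is $\bar\pi$.

### B. One-Step Non-Stationary Representation

For a distribution $\xi$ on $\mathcal S$, write $V(\xi)=\sum_s\xi(s)V(s)$. Once $\xi$ is fixed, the decisions after the first step can be averaged into one rule.

**Theorem 1.** *For every policy $\nu$ and initial distribution $\xi$, there is a decision rule $\pi$, independent of $r$ and $\sigma$, such that*

$$V^{\sigma,\gamma}_\nu(\xi)=V^{\sigma,\gamma}_{\nu_0,\bar\pi}(\xi).$$

*Proof.* Take all probabilities and expectations under $\nu$ with $s_0\sim\xi$. Put

$$x(s,a)=\sum_{t\ge1}\gamma^t\Pr(s_t=s,\ a_t=a).$$

Choose $\pi(\cdot|s)$ proportional to $x(s,\cdot)$, and arbitrarily if $x(s,\cdot)=0$.

Let $u=V^\gamma_{\bar\pi}$ and $g(s,a)=r(s,a)+\gamma(\mathcal Pu)(s,a)-u(s)$. Equation (1) for $\bar\pi$ with $\beta=1$ says that $\sum_a\pi(a|s)g(s,a)=0$ for each $s$. Therefore

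$$
\begin{aligned}
0=\sum_{s,a}x(s,a)g(s,a)
&=\sum_{t\ge1}\gamma^t\,\mathbb E\big[r(s_t,a_t)+\gamma u(s_{t+1})-u(s_t)\big]\\
&=\sum_{t\ge1}\gamma^t\,\mathbb E[r(s_t,a_t)]-\gamma\,\mathbb E[u(s_1)].
\end{aligned}
$$

The sum telescopes because $u$ is bounded and $\gamma<1$. It follows that $V^{\sigma,\gamma}_\nu(\xi)=\mathbb E[r(s_0,a_0)+\sigma\gamma\,u(s_1)]$. By (1), this equals $V^{\sigma,\gamma}_{\nu_0,\bar\pi}(\xi)$. ∎

## III. Optimal Control

We first name the two decision rules and then prove that they are optimal.

### A. Structure of the Optimal Policy

**Definition 1.** A policy is *optimal* if its QH value at every state $s$ equals

$$V^*(s):=\sup_\nu V^{\sigma,\gamma}_\nu(s),$$

where the supremum is over all policies.

Likewise, put $V^\gamma_*(s)=\sup_\nu V^\gamma_\nu(s)$. This is finite. We do not assume that it is attained or that it satisfies any equation. For $\beta\in[0,1]$, define

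$$Q^{\beta,\gamma}_*=r+\beta\gamma\,\mathcal PV^\gamma_*,\qquad Q^\gamma_*=Q^{1,\gamma}_*.\tag{2}$$

A deterministic rule $f:\mathcal S\to\mathcal A$ is *greedy* for $Q$ if $f(s)$ maximizes $Q(s,\cdot)$ for every $s$. Greedy rules exist because $\mathcal A$ is finite.

### B. Existence of a Deterministic Optimal Policy

**Theorem 2 (Main theorem).** *Let $\mu^*$ be greedy for $Q^{\sigma,\gamma}_*$ and let $\pi^*$ be greedy for $Q^\gamma_*$. Then $V^\gamma_{\bar\pi^*}=V^\gamma_*$, and the deterministic policy $(\mu^*,\bar\pi^*)$ is optimal:*

$$V^{\sigma,\gamma}_{\mu^*,\bar\pi^*}(s)=V^*(s)=\max_aQ^{\sigma,\gamma}_*(s,a)\qquad\text{for all }s\in\mathcal S.$$

*Proof.* Let $\delta=\max_s\big[V^\gamma_*(s)-V^\gamma_{\bar\pi^*}(s)\big]\ge0$. If $f$ is greedy for $Q^{\beta,\gamma}_*$, then for every policy $\nu$ and state $s$,

$$V^{\beta,\gamma}_\nu(s)\ \le\ Q^{\beta,\gamma}_*(s,f(s))\ \le\ V^{\beta,\gamma}_{f,\bar\pi^*}(s)+\beta\gamma\delta.\tag{3}$$

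The left inequality follows from (1) for $\nu$, since $V^\gamma_{\nu^{s,a}}\le V^\gamma_*$ and an average is at most a maximum. The right inequality follows from (1) for $(f,\bar\pi^*)$, since $V^\gamma_*\le V^\gamma_{\bar\pi^*}+\delta$.

Take $(\beta,f)=(1,\pi^*)$ in (3). The supremum over $\nu$ gives $V^\gamma_*\le V^\gamma_{\bar\pi^*}+\gamma\delta$. Thus $\delta\le\gamma\delta$, so $\delta=0$.

Now take $(\beta,f)=(\sigma,\mu^*)$. The supremum over $\nu$ gives

$$V^*(s)\le\max_aQ^{\sigma,\gamma}_*(s,a)\le V^{\sigma,\gamma}_{\mu^*,\bar\pi^*}(s),$$

and the last term is at most $V^*(s)$ by definition. ∎

**Remark 1.** The proof uses only (1) and the boundedness of values. It needs no representation theorem, Bellman optimality equation, fixed-point theorem or iteration over horizons. The existence of a deterministic stationary optimum under exponential discounting, which [5] cites, is proved along the way.

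**Remark 2.** In [5], $V^*$ is defined as a maximum over one-step non-stationary policies. Theorem 2 shows that this agrees with Definition 1. Since $\bar\pi^*$ attains $V^\gamma_*$, the functions in (2) are the optimal action-value functions of [5], and (2) gives

$$Q^{\sigma,\gamma}_*=(1-\sigma)r+\sigma Q^\gamma_*.$$

The two functions targeted by QH Q-learning [5, Alg. 2] therefore determine a policy that is optimal among all policies. The convergence of the algorithms in [5] is a separate matter, which we do not revisit.

## IV. A Two-State Example

The rule $\pi$ in Theorem 1 depends on the initial distribution. The statement and proof of [5, Thm. 1] assert that one pair $(\mu,\pi)$ serves all initial states. We now show that this can fail, even if $\mu$ is allowed to differ from $\nu_0$.

### A. Problem Setup

Let $\mathcal S=\mathcal A=\{0,1\}$ and $r(s,a)=sa$. The state alternates regardless of the action, so $s_{t+1}=1-s_t$. Let $\nu$ play action $0$ at even times and action $1$ at odd times.

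### B. Failure of a Simultaneous Representation

**Theorem 3.** *In this MDP, for any $\sigma,\gamma\in(0,1)$, no one-step non-stationary policy has the same QH value function as $\nu$.*

*Proof.* From state $0$, the policy $\nu$ earns $1$ exactly at the odd times. From state $1$, it earns nothing. Hence

$$V^{\sigma,\gamma}_\nu(0)=\frac{\sigma\gamma}{1-\gamma^2},\qquad V^{\sigma,\gamma}_\nu(1)=0.$$

For a policy $(\mu,\bar\pi)$, put $m=\mu(1|1)$ and $p=\pi(1|1)$. Then

$$V^{\sigma,\gamma}_{\mu,\bar\pi}(0)=\frac{p\,\sigma\gamma}{1-\gamma^2},\qquad V^{\sigma,\gamma}_{\mu,\bar\pi}(1)=m+\frac{p\,\sigma\gamma^2}{1-\gamma^2}.$$

Agreement at state $0$ forces $p=1$, while agreement at state $1$ forces $p=0$. ∎

**Remark 3.** The same computation applies with $\sigma=1$. It then refutes the step used in [5], namely that every exponential value function is the value function of a stationary policy. The classical equivalence [11], [12] fixes the initial distribution first.

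**Remark 4.** Adding absorbing states and copies of action $0$ extends the example to all $|\mathcal S|,|\mathcal A|\ge2$. In the remaining cases, the simultaneous representation does hold. If $\sigma\gamma=0$, only $\nu_0$ matters. If $|\mathcal A|=1$, there is only one policy. If $|\mathcal S|=1$, Theorem 1 applies.

## V. Conclusion

The structure of optimal precommitted behavior follows from inequality (3). At $\beta=1$ it forces its own error term to vanish, and at $\beta=\sigma$ it then gives the optimal QH policy. The optimality theorem of [5] thus holds at full strength, although the representation used to derive it is valid in general only for one initial distribution at a time.
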